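# Polynomial Uniform Convergence and Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial uniform convergence of relative frequencies to probabilities has been characterized for independent samples. We ask how much of the independence is needed. For classes of Vapnik–Chervonenkis dimension $d$ we show that $(d+1)$-wise independence gives uniform convergence at a rate that depends on neither the domain nor the distribution, while $d$-wise independence does not. Polynomial uniform convergence is guaranteed exactly when the order of independence exceeds $d$ by a constant factor, and $O(d+\log(1/\delta))$-wise independence already gives the optimal sample size. In the distribution–dependent framework we characterize the families for which a variance bound is enough: they are those sandwiched by linear spaces of polynomial dimension. This condition is sufficient but not necessary when the samples are pairwise independent.

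## 1 Introduction

Learning from examples rests on the fact that one sample can estimate the probabilities of many events at once. Vapnik and Chervonenkis [VaCh71] proved this for every class of finite dimension $d$. The optimal number of independent examples, for accuracy $\epsilon$ and confidence $1-\delta$, has order $(d+\log(1/\delta))/\epsilon^2$ [Ta94].

Bertoni, Campadelli, Morpurgo and Panizza [BeCaMoPa92] considered families of classes $F_n$ on $\{0,1\}^n$. They called a family *polynomially uniformly convergent* if a sample of size polynomial in $n,1/\epsilon,1/\delta$ suffices. They characterized this property by the VC dimension in the distribution–free framework, and by the largest shattered subset of a random sample in the distribution–dependent one.

Their definition permits a polynomial dependence on $1/\delta$. For a single event it therefore asks no more than Chebyshev's inequality gives, and pairwise independence is enough. The proofs for a whole class, however, permute the entire sample. How much independence does polynomial uniform convergence really need? And for which families is a variance bound enough?

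Earlier work gives partial answers. The tail bounds for $k$-wise independent variables [ScSiSr95], combined with a union bound, give samples of size about $k\epsilon^{-2}(\#F)^{2/k}$; see Goodrich and Ramos [GoRa97]. This depends on the domain, since $\#F$ can be about $2^{nd}$. In computational geometry the dependence is avoided when the relevant sets are defined by a few sample points [Mu96]. Adams and Nobel [AdNo10] showed that VC classes have finite bracketing numbers, so that for a fixed distribution pointwise convergence implies uniform convergence. This gives no rate, because those numbers can be arbitrarily large even in dimension two [vH10].

In this paper we show that for $k>d$ the expected uniform error of a $k$-wise independent sample of size $t$ is at most of order
$$(d/t)^{\min\{1/2,\;1-d/k\}},$$
up to a logarithmic factor when $k$ is close to $2d$. For $k\le d$ the worst-case error does not decrease at all. For $k=d+1$ and $d\ge3$ it has exact order $t^{-1/(d+1)}$. To our knowledge these thresholds, and the optimal sample size under independence of order $O(d+\log(1/\delta))$, are new.

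The closest precedent for the threshold $d+1$ is Matoušek's fractional Helly theorem [Ma04], which also compares the $m^k$ tuples of an $m$-set with its $m^d$ traces. Applying that comparison to symmetric differences of concepts would double $d$. We avoid the loss by chaining [Du78] along the hypotheses of Hanneke's optimal learning algorithm [Ha16]. The idea of building a cover by running a learner on all labellings of a sample comes from [BeIt88] and [HoKaLoMa24].

Our answer to the second question is a polynomial counterpart of the classical theory of uniformity classes [To77]. It uses the duality between sandwiching and moment matching, known from Bazzi [Ba09] and applied to learning in [GoKlKo23]. There the linear space consists of low degree polynomials and is given in advance. Here we have to prove that a suitable space exists.

Section 2 contains definitions and tools, and section 3 proves the general upper bound. Section 4 treats the distribution–independent case and section 5 the distribution–dependent one.

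**Notation.** We write $\#S$ for cardinality, $\triangle$ for symmetric difference, $\log$ for the base 2 logarithm, $a_+$ for $\max\{a,0\}$, and $\|W\|_k$ for $(E|W|^k)^{1/k}$. Sets are identified with their indicators. The letter $C$ denotes an absolute constant, which may change from one occurrence to the next.

## 2 Preliminary Definitions and Results

Let $X$ be a finite set, $P$ a distribution on $X$, and $F$ a nonempty class of Boolean functions on $X$. For a $t$-sample $(x_1,\dots,x_t)$ and a real function $h$, let $\nu(h)=\frac1t\sum_i h(x_i)$, and let $P(h)$ be the mean of $h$. The uniform error is
$$\pi=\max_{f\in F}|\nu(f)-P(f)|.$$
As in [BeCaMoPa92], $P^{(t)}$ is the product distribution and $\mathcal C^{(t)}$ is the size of the largest subset of the sample shattered by $F$. A *trace* is the restriction of a member of $F$ to a sample. By Sauer's lemma [Sa72], a sample of size $m\ge d$ with $\mathcal C^{(m)}\le d$ carries at most $(em/d)^d$ traces.

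**Definition 2.1** *Consider a random $t$-sample each of whose points has distribution $P$. It is* $k$-wise independent *if every set of at most $k$ of its points is independent. It is a* Chebyshev sample *if $\mathrm{Var}\,\nu(h)\le 2\,\mathrm{Var}_P(h)/t$ for every real function $h$.*

Pairwise independent samples are Chebyshev samples. Every Chebyshev sample satisfies
$$E\pi\le\tfrac12\sum_{x\in X}E|\nu(\{x\})-P(\{x\})|\le\sqrt{\#X/t}.\tag{1}$$

**Definition 2.2** *Let $X_n=\{0,1\}^n$. A family $\{\langle X_n,P_n,F_n\rangle\}_{n\ge1}$ is* polynomially uniformly convergent for a given type of sample *if there is a polynomial $p$ such that $E\pi\le\epsilon$ for every sample of that type of size $t\ge p(n,1/\epsilon)$. For a family $\{\langle X_n,F_n\rangle\}_{n\ge1}$ the same polynomial must serve for all distributions.*

By Markov's inequality and $\pi\le1$, this is equivalent to the formulation with $\epsilon$ and $\delta$.

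We use two further published results.

**Theorem 2.1** [Ha16] *For every class $F$ there is a map $A$ from labelled samples to Boolean functions with the following property. Let $U$ be a distribution whose support has no shattered subset of more than $d\ge1$ points, and let $f\in F$. Apply $A$ to $m$ independent examples of $f$ drawn from $U$, and let $\eta$ be the $U$-probability that the output differs from $f$. Then, for every $0<\delta<1$, with probability at least $1-\delta$,*
$$\eta\le C(d+\log(1/\delta))/m.$$

This is what the proof of Theorem 2 in [Ha16] establishes. The map $A$ is a majority vote of arbitrary consistent members of $F$, on subsamples whose positions depend only on $m$. It does not depend on $d$, $\delta$ or $U$, so the analysis applies to the restriction of $F$ to the support of $U$. Integrating the tail gives
$$\|\eta\|_r\le C(d+r)/m\qquad(r\ge1).\tag{2}$$

**Theorem 2.2** [CaPa88] *Let $K$ be the absolutely convex hull of at most $N$ unit vectors in a Euclidean space. For every $m\ge1$ there is a subspace $H$ of codimension at most $m$ such that all vectors of $K\cap H$ have norm at most $C\sqrt{\log(2N)/m}$.*

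We also need the usual moment bound for one event, in a form that covers odd $k$.

**Lemma 2.1** *Let $t\ge k\ge2$, $T=t/k$ and $s=\lceil k/2\rceil$. For a $k$-wise independent $t$-sample and an event $D$ of probability $p$,*
$$E|\nu(D)-p|^k\le(C/T)^k\,\bigl(1+(Tp)^s\bigr).$$

**Proof.** Let $Z=t\nu(D)$, $\mu=tp$ and $u=\max\{1,Tp\}$, so that $\mu\le ku$. If $Z$ is binomial, Bernstein's inequality gives
$$\|Z-\mu\|_k\le C(\sqrt{k\mu}+k)\le Ck\sqrt u.$$
A polynomial in $Z$ of degree at most $k$ has the same mean as in the binomial case. This settles even $k$. For odd $k$, the inequality $|Z-\mu|\le Z+\mu$ gives
$$|Z-\mu|^k\le(Z-\mu)^k+2\mu(Z-\mu)^{k-1}.$$
The right side is such a polynomial, and its mean is at most $(Ck)^ku^{(k+1)/2}$. Dividing by $t^k$ proves the lemma. □

## 3 Uniform convergence for $k$-wise independent samples

In this section $k>d\ge1$ are integers and $(x_1,\dots,x_t)$ is $k$-wise independent. We assume only that an independent sample rarely contains a large shattered set:
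$$P^{(2t)}\{\mathcal C^{(2t)}>d\}\le t^{-k}.\tag{3}$$
This holds for every $P$ if $\mathrm{VCdim}(F)\le d$.

For the two lemmas suppose $t\ge k$, and put
$$T=t/k,\qquad J=\lfloor\log T\rfloor,\qquad m_j=2^jk,\qquad s=\lceil k/2\rceil.$$
Draw an auxiliary sample $(y_1,\dots,y_{2t})$ from $P^{(2t)}$. For $0\le j\le J+1$, let $G_j$ be the event $\mathcal C^{(m_j)}(y_1,\dots,y_{m_j})\le d$. These events decrease with $j$, and each fails with probability at most $t^{-k}$. On $G_j$ the number of traces on $(y_1,\dots,y_{m_j})$ is at most
$$(em_j/d)^d\le e^k2^{jd}.\tag{4}$$

For each $j\le J$, draw $m_j$ numbers uniformly with replacement from $\{1,\dots,2m_j\}$. Rename the distinct values $1,2,\dots$ in order of first appearance, and call the resulting sequence $\omega_j$. The sequences $\omega_j$ and the two samples are mutually independent.

For $f\in F$, let $h_j^f$ be the output of $A$ on the points $y_{\omega_j(1)},\dots,y_{\omega_j(m_j)}$ labelled by $f$. It depends on $f$ only through its trace on $(y_1,\dots,y_{m_j})$. The repetitions introduced by $\omega_j$ will let us apply Theorem 2.1 after conditioning on the auxiliary points.

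The following lemma bounds the probability that $r$ new points are all misclassified, even when the target is chosen after seeing them.

**Lemma 3.1** *Let $0\le i\le j\le J$ and $1\le r\le k$. For a trace $\tau$ on $(y_1,\dots,y_{m_j})$, let*
$$B_\tau^{i,r}=\bigcup_{f\in F\text{ with trace }\tau}(f\triangle h_i^f)^r\ \subseteq X^r.$$
*Then*
$$E\Big[1_{G_j}\sum_\tau P^{(r)}(B_\tau^{i,r})\Big]\le C^k\,2^{jd-ir}.$$

**Proof.** Call $y_{m_j+1},\dots,y_{m_j+r}$ the test points, and let $N$ be the number of traces $\tau$ such that $B^{i,r}_\tau$ contains their tuple. The test points are independent of $G_j$ and of these sets. The left side therefore equals $E[1_{G_j}N]$.

By (4), the event $G_j\setminus G_{j+1}$ contributes at most $e^k2^{jd}t^{-k}\le e^k2^{jd-ir}$.

Now condition on the unordered list of $y_1,\dots,y_{2m_j}$, treating repeated points as different items. This determines $G_{j+1}$, which we suppose to hold, and leaves the order uniformly random. Choose one representative in $F$ for each trace on the list. By (4) there are at most $C^k2^{jd}$ representatives. Each $\tau$ counted by $N$ is the trace of a representative $f$ that differs from $h_i^f$ at every test point. It is therefore enough to show that, for a fixed $f$, this happens with probability at most $(C2^{-i})^r$.

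The hypothesis $h_i^f$ uses only the first $m_i$ positions. By symmetry we may move the test points to positions $m_i+1,\dots,m_i+r$, which are at most $2m_i$. Condition further on the set of items in the first $2m_i$ positions, and let $U$ be the uniform distribution on them.

The examples given to $A$ are now independent draws from $U$. Indeed, such draws can be generated by choosing their pattern of repetitions, which is $\omega_i$, and then filling in distinct items uniformly at random. By (2), the error $\eta$ of $h_i^f$ under $U$ satisfies
$$\|\eta\|_r\le C(d+r)/m_i\le C2^{-i}.$$

Given $\omega_i$ and the examples, the test points are drawn without replacement from at least $m_i$ unused items. At most $2m_i\eta$ of these are misclassified. Hence all test points are misclassified with probability at most $E(2\eta)^r\le(C2^{-i})^r$. □

**Lemma 3.2** $\displaystyle\ \|\pi\|_k\le C\,T^{s/k-1}\sum_{j=0}^J2^{j(d-s)/k}.$

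**Proof.** Put $h_{-1}^f=0$ and
$$W_j=\max_f|(\nu-P)(h_j^f-h_{j-1}^f)|,\qquad W=\max_f\,(\nu+P)(f\triangle h_J^f).$$
Since $f=\sum_{j=0}^J(h_j^f-h_{j-1}^f)+(f-h_J^f)$, we have
$$\pi\le(1-1_{G_J})+\sum_{j=0}^J1_{G_j}W_j+1_{G_J}W.\tag{5}$$
The first term has norm at most $1/t$.

We next bound $W_j$. The function $h_j^f-h_{j-1}^f$ depends only on the trace $\tau$ of $f$ on $(y_1,\dots,y_{m_j})$. Let $p_\tau$ be the probability of its support. For $j\ge1$ this support lies in $(f\triangle h_j^f)\cup(f\triangle h^f_{j-1})$, so
$$p_\tau^s\le2^s\bigl(P^{(s)}(B_\tau^{j,s})+P^{(s)}(B_\tau^{j-1,s})\bigr).$$
Lemma 3.1 gives $E[1_{G_j}\sum_\tau p_\tau^s]\le C^k2^{j(d-s)}$. For $j=0$ the same bound follows from (4).

Condition on the auxiliary sample and on the sequences $\omega_i$. Apply Lemma 2.1 to the positive and negative parts of each difference, sum over $\tau$, and take expectations. Since $2^j\le T$,
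$$E[1_{G_j}W_j^k]\le(C/T)^k\bigl(2^{jd}+T^s2^{j(d-s)}\bigr)\le(C/T)^k\,T^s2^{j(d-s)}.$$
The $k$-th root is the $j$-th term of the stated sum.

It remains to bound $W$. Let $B=\bigcup_\tau B_\tau^{J,k}$, the union being over the traces on $(y_1,\dots,y_{m_J})$. By Lemma 3.1,
$$E[1_{G_J}P^{(k)}(B)]\le C^k2^{J(d-k)}.$$
For every $f$ we have $P(f\triangle h_J^f)^k\le P^{(k)}(B)$.

Let $Z=t\max_f\nu(f\triangle h_J^f)$. At least $(Z-k)_+^k$ ordered tuples of distinct indices satisfy $(x_{i_1},\dots,x_{i_k})\in B$. By $k$-wise independence, the expected number of such tuples, given $B$, is at most $t^kP^{(k)}(B)$. Therefore
$$\|1_{G_J}W\|_k\le k/t+C\,2^{J(d/k-1)}.$$
As $T/2<2^J\le T$, both this quantity and $1/t$ are at most a constant times the term $j=J$. The triangle inequality in (5) completes the proof. □

We can now state the main result of this section.

**Theorem 3.1** *Let $k>d\ge1$ and $t\ge d$, and assume (3). Every $k$-wise independent $t$-sample satisfies*
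$$E\pi\le C\,L\,\Big(\frac dt\Big)^{\min\{1/2,\;1-d/k\}},\qquad L=1+\min\Big\{\log\frac td,\ \frac d{(|k-2d|-1)_+}\Big\},$$
*where $d/0=\infty$.*

**Proof.** If $t<4d$ the bound follows from $\pi\le1$, so let $t\ge4d$.

If $k\le2d$, then $s\le d$. The largest term in Lemma 3.2 is the last one, which is at most $CT^{d/k-1}$. The geometric sum exceeds it by a factor of at most $\min\{J+1,Ck/(d-s)\}$, and $d-s\ge(2d-k-1)/2$.

If $k>2d$, apply Lemma 3.2 with the even number $k'=\min\{4d,2\lfloor k/2\rfloor\}$ in place of $k$. Condition (3) still holds. Now $s=k'/2\ge d$, and the largest term is the first one, $C\sqrt{k'/t}$. The sum exceeds it by a factor of at most $\min\{J+1,Ck'/(s-d)\}$, and $s-d\ge\min\{d,(k-2d-1)/2\}$. □

## 4 Polynomial uniform convergence and limited independence: distribution–independent case

We first show that the optimal sample size survives with an amount of independence that does not depend on the accuracy or on the domain.

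**Theorem 4.1** *Let $\mathrm{VCdim}(F)\le d$ and $0<\epsilon,\delta<1$, and put $D=d+\lceil\log(1/\delta)\rceil$. For every distribution, every $4D$-wise independent sample of size $t\ge CD/\epsilon^2$ satisfies $\Pr\{\pi>\epsilon\}\le\delta$.*

**Proof.** Lemma 3.2, with dimension $D$ and $k=4D$, gives $\|\pi\|_{4D}\le C\sqrt{D/t}$. This is at most $\epsilon/2$ for the stated $t$. By Markov's inequality the probability is at most $2^{-4D}\le\delta$. □

For the lower bounds let $q$ be a power of 2, and let $P$ be uniform on $\mathbb F_q^2$. Let $\mathcal P_l$ be the set of polynomials over $\mathbb F_q$ of degree less than $l$, and let $F_{q,d}$ be the class of graphs of members of $\mathcal P_d$. Two distinct graphs share fewer than $d$ points. Shattering $d+1$ points would require two that share $d$, so $\mathrm{VCdim}(F_{q,d})\le d$.

**Lemma 4.1** *For all $d,k\ge1$ and $t\le q$ there is a $k$-wise independent $t$-sample such that, over $F_{q,d}$,*
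$$E\pi\ge\tfrac1{16}(11q)^{-(k-d)_+/(d+1)}.$$
*If $k\le d$, there is one with $E\pi\ge(1-\frac1q)(1-\frac t{2q})$.*

**Proof.** The sample will be $x_i=(a_i,b_i)$, with the $a_i$ independent and uniform. Let $I$ be the set of indices at which a value $a_i$ appears for the first time. Then $E\,\#I\ge t(1-\frac t{2q})$. It suffices to make the $b_i$ uniform and $k$-wise independent given the $a_i$.

For a set $\mathcal P$ of polynomials and $\theta\in[0,1]$, define a law $\lambda(\mathcal P,\theta)$ for $(b_1,\dots,b_t)$ as follows. Choose $g\in\mathcal P$ uniformly, and mark each index of $I$ independently with probability $\theta$. Put $b_i=g(a_i)$ at the marked indices, and choose the other $b_i$ independently and uniformly. Under $\lambda(\mathcal P_d,\theta)$, the graph of $g$ shows that
$$E\pi\ge\theta\,(1-\tfrac1q)(1-\tfrac t{2q})\ge\theta/4.\tag{6}$$
The values of a uniform member of $\mathcal P_l$ at up to $l$ distinct points are independent and uniform. Thus $\lambda(\mathcal P_d,1)$ settles the case $k\le d$.

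Let now $r=k-d\ge1$. A law on $\mathbb F_q^t$ has uniform, $k$-wise independent coordinates iff every additive character $\chi$ that involves exactly $j$ coordinates, $1\le j\le k$, has mean zero. Under $\lambda(\mathcal P_d,\theta)$ the mean of $\chi$ is $c_\chi\theta^j$, where $c_\chi$ does not depend on $\theta$ and vanishes for $j\le d$. Under $\lambda(\mathcal P_k,\theta)$ the mean is zero. Under $\lambda(\mathcal P_k\setminus\mathcal P_d,\theta)$ it is therefore $-c_\chi\theta^j/(q^r-1)$.

We cancel these means by interpolation. Put
$$\theta_0=\tfrac12(11q)^{-r/(d+1)},\qquad\theta_i=\tfrac12+\tfrac i{2r}\quad(1\le i\le r).$$
Let $\ell_1,\dots,\ell_r$ be the Lagrange polynomials for the nodes $\theta_1,\dots,\theta_r$, and let $w_i=(\theta_0/\theta_i)^{d+1}\ell_i(\theta_0)$. Then $\sum_iw_i\theta_i^j=\theta_0^j$ for $d<j\le k$. Moreover
$$\sum_i|w_i|\le(2\theta_0)^{d+1}\sum_{i=1}^r\frac{(2r)^{r-1}}{(i-1)!\,(r-i)!}=(11q)^{-r}\frac{(4r)^{r-1}}{(r-1)!}\le q^{-r}.$$
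Consider the positive measure
$$\lambda(\mathcal P_d,\theta_0)+\sum_{w_i<0}|w_i|\,\lambda(\mathcal P_d,\theta_i)+(q^r-1)\sum_{w_i>0}w_i\,\lambda(\mathcal P_k\setminus\mathcal P_d,\theta_i).$$
The integral of $\chi$ against it is $c_\chi(\theta_0^j-\sum_iw_i\theta_i^j)=0$, and its total mass is at most 2. After normalization it gives a $k$-wise independent sample. The first component has weight at least $1/2$, independently of the $a_i$, so (6) yields $E\pi\ge\theta_0/8$. □

Let $R(d,k,t)$ be the supremum of $E\pi$ over all finite domains, distributions, classes of VC dimension at most $d$, and $k$-wise independent $t$-samples.

**Theorem 4.2** *Let $t\ge d\ge1$.*

1. *If $k\le d$, then $R(d,k,t)=1$.*
2. *If $d<k\le2d$, then*
$$\tfrac1{16}(22t)^{-(k-d)/(d+1)}\le R(d,k,t)\le C\,(d/t)^{(k-d)/k}\log(2t/d).$$
3. *If $d\ge3$, then $C^{-1}t^{-1/(d+1)}\le R(d,d+1,t)\le Ct^{-1/(d+1)}$.*
4. *If $k\ge2d+2$, then $R(d,k,t)\le C\frac{k}{k-2d}\sqrt{d/t}$.*

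**Proof.** For part 1, let $q\to\infty$ in Lemma 4.1. For the other lower bounds, take $t\le q\le2t$. The upper bounds are cases of Theorem 3.1. In part 3 we use $L\le1+d/(d-2)\le4$ and $d^{1/(d+1)}\le2$. □

Thus $d+1$ is the threshold for uniform convergence, but at the threshold the sample size is exponential in $d$. The next theorem locates the threshold for polynomial uniform convergence.

**Theorem 4.3** *Let $d_n\ge1$ be bounded by a polynomial in $n$, and let $k_n\ge2$. The following conditions are equivalent:*

C1. *Every family $\{\langle X_n,F_n\rangle\}_{n\ge1}$ with $\mathrm{VCdim}(F_n)\le d_n$ is polynomially uniformly convergent for $k_n$-wise independent samples.*

C2. $\liminf_{n\to\infty}k_n/d_n>1$.

**Proof.**

- C2 ⇒ C1. By Theorem 3.1 there is $\beta>0$ such that $E\pi\le C(d_n/t)^\beta\log(2t/d_n)$ for all large $n$ and all $t\ge d_n$. The finitely many other values of $n$ are covered by (1).

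- C1 ⇒ C2. For $n\ge2$ let $q=2^{\lfloor n/2\rfloor}$, embed $\mathbb F_q^2$ in $X_n$, and take $F_n=F_{q,d_n}$. By C1 there is $a\ge1$ such that $t\ge a(n/\epsilon)^a$ implies $E\pi\le\epsilon$. With $t=q$, Lemma 4.1 gives
$$\tfrac1{16}(11q)^{-(k_n-d_n)_+/(d_n+1)}\le n\,(a/q)^{1/a}.$$
Take logarithms and divide by $\log q$. We obtain $\liminf(k_n-d_n)_+/(d_n+1)\ge1/a$, which implies C2. □

## 5 Polynomial uniform convergence and limited independence: distribution–dependent case

Under the distribution–dependent hypothesis (3), the exponent in Theorem 3.1 is correct to within $3/k$. In particular, the independence needed for the rate $t^{-1/2}$ under this hypothesis is $2d+O(1)$.

**Theorem 5.1** *Let $d\ge4$ and $d<k\le2d$. There is $c_k>0$ such that, for all large $t$, some $\langle X,P,F\rangle$ satisfying (3) has a $k$-wise independent $t$-sample with*
$$E\pi\ge c_k\,t^{-(1-d/k)-3/k}.$$

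**Proof.** Let $n=t^{d-3}$ and $X=\{0,1\}^n$. Under $P$ the coordinates are independent, and each equals 1 with probability $1/t$. Let $F$ consist of the $n$ coordinate functions.

If $d+1$ points are shattered, there are $d+2$ distinct coordinates, one equal to 1 on all the points and one equal to 1 on each $d$-subset. Hence
$$P^{(2t)}\{\mathcal C^{(2t)}>d\}\le\binom{2t}{d+1}n^{d+2}\,t^{-(d+1)^2}\le t^{-2d-6},$$
and (3) holds.

Let $z=\lfloor t^{(d-3)/k}\rfloor$ and $c=1/(3\,k!)$. For large $t$ we have $k<z\le t$, and the binomial law with parameters $t,1/t$ gives mass at least $c$ to each of $0,\dots,k$. The Lagrange polynomials $\ell_0,\dots,\ell_k$ for these nodes satisfy $|\ell_i(z)|\le z^k$.

Add mass $cz^{-k}$ at $z$, and subtract $cz^{-k}\ell_i(z)$ at each $i\le k$. The result is a probability law with the same first $k$ moments. Draw $Z$ from it and place $Z$ ones uniformly among $t$ positions. Any $j\le k$ given positions all receive a one with probability $E\binom Zj/\binom tj=t^{-j}$. These $t$ bits are therefore $k$-wise independent.

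Doing this independently for each of the $n$ coordinates gives a $k$-wise independent sample. Since $nz^{-k}\ge1$, with probability at least $1-e^{-c}$ some coordinate has $z$ ones. In that case $\pi\ge(z-1)/t$. □

We now turn to the families that need only a variance bound. We restrict $X$ to the support of $P$.

**Definition 5.1** *Let $V$ be a linear space of real functions that contains the constants. It* $\epsilon$-sandwiches *$F$ if for every $f\in F$ there are $u,v\in V$ with*
$$u\le f\le v,\qquad P(f-u)\le\epsilon,\qquad P(v-f)\le\epsilon.$$
*The least dimension of such a space is denoted by $S_P(F,\epsilon)$.*

For a random sample with arbitrary dependence, let $\sigma=\max_{D\subseteq X}E|\nu(D)-P(D)|$. This is its worst expected error on a single event.

**Lemma 5.1** *If $0<\epsilon\le1$ and $m=S_P(F,\epsilon)$, then every random sample satisfies $E\pi\le2\epsilon+5m^2\sigma/\epsilon$.*

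**Proof.** Take an Auerbach basis $v_1,\dots,v_m$ of the sandwiching space $V$ for the $L_1(P)$ norm. Thus $P|v_i|=1$, and the coefficients of any $v\in V$ are at most $P|v|$ in absolute value. The set $Y=\{\sum_i|v_i|\le m/\epsilon\}$ has probability at least $1-\epsilon$.

Let $g$ be $f$ or $1-f$, with $f\in F$. There is $v\in V$ with $v\ge g\ge0$ and $P(v)\le P(g)+\epsilon\le2$. Since $g\le v1_Y+1_{X\setminus Y}$ and $P(v1_Y)\le P(v)$,
$$\nu(g)-P(g)\le\epsilon+2\sum_i|(\nu-P)(v_i1_Y)|+\nu(X\setminus Y).$$
The right side does not depend on $g$, so it bounds $\pi$. Its last term has mean at most $\epsilon+\sigma$. Writing $v_i1_Y$ as an integral over its level sets gives $E|(\nu-P)(v_i1_Y)|\le2m\sigma/\epsilon$. The lemma follows. □

**Lemma 5.2** *If $S_P(F,\epsilon)>Ct\log(2\#X)$, then some Chebyshev $t$-sample has $E\pi\ge\epsilon$.*

**Proof.** Let $\mathcal Q$ be the compact set of distributions $Q$ with $\max_f|Q(f)-P(f)|\ge\epsilon$. For a space $V$ containing the constants, linear programming duality gives
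$$\max\{Q(g)\mid Q=P\text{ on }V\}=\min\{P(v)\mid v\in V,\ v\ge g\}.$$
Apply this to $g=f$ and $g=1-f$. It shows that whenever $\dim V<S_P(F,\epsilon)$, some $Q\in\mathcal Q$ agrees with $P$ on $V$.

We claim that there is a random $Q\in\mathcal Q$ with
$$EQ=P,\qquad E\,(Q-P)(Q-P)^{\top}\preceq\mathrm{diag}(P)/t.\tag{7}$$
Suppose not. Then the compact convex hull of the pairs $(Q-P,(Q-P)(Q-P)^\top)$ can be strictly separated from the closed convex set $\{(0,\Sigma)\mid\Sigma\preceq\mathrm{diag}(P)/t\}$.

The separating functional consists of a function $u$ and a symmetric matrix. It is bounded above on the second set, so the matrix is positive semidefinite. Write its entries as $\langle\phi(x),\phi(y)\rangle$, with $\phi$ taking values in a Euclidean space. The separation then reads
$$(Q-P)(u)+\|(Q-P)(\phi)\|^2>P(\|\phi\|^2)/t\qquad\text{for all }Q\in\mathcal Q.\tag{8}$$

Apply Theorem 2.2 to the unit vectors $\phi(x)/\|\phi(x)\|$ with $\phi(x)\ne0$. It gives a subspace $H$ of codimension $O(t\log(2\#X))$ such that $K\cap H$ has radius at most $1/(2\sqrt t)$. Let $V$ be spanned by $1$, $u$, $\|\phi\|$ and the functions $\langle w,\phi\rangle$ with $w\perp H$.

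For a suitable $C$ we have $\dim V<S_P(F,\epsilon)$, so some $Q\in\mathcal Q$ agrees with $P$ on $V$. For this $Q$ we have $(Q-P)(u)=0$, and $(Q-P)(\phi)$ lies both in $H$ and in $2P(\|\phi\|)K$. Its squared norm is thus at most $P(\|\phi\|^2)/t$. This contradicts (8) and proves the claim.

Choose $Q$ as in (7), and then draw $t$ points independently from $Q$. Each point has distribution $P$, and for $P(h)=0$,
$$E\,\nu(h)^2\le E\,Q(h^2)/t+E\,Q(h)^2\le2P(h^2)/t.$$
So this is a Chebyshev sample. By Jensen's inequality, $E[\pi\mid Q]\ge\max_f|Q(f)-P(f)|\ge\epsilon$. □

The two lemmas determine when polynomial convergence for single events is automatically uniform.

**Theorem 5.2** *For a family $\{\langle X_n,P_n,F_n\rangle\}_{n\ge1}$ the following conditions are equivalent:*

C1. *There is a polynomial $p$ such that every random sample with $\sigma\le1/p(n,1/\epsilon)$ has $E\pi\le\epsilon$.*

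C2. *The family is polynomially uniformly convergent for Chebyshev samples.*

C3. *$S_{P_n}(F_n,\epsilon)$ is bounded by a polynomial in $n$ and $1/\epsilon$.*

**Proof.**

- C1 ⇒ C2 holds because a Chebyshev $t$-sample has $\sigma\le t^{-1/2}$.
- C2 ⇒ C3. Choose $t$ polynomial in $n$ and $1/\epsilon$ such that all Chebyshev $t$-samples have $E\pi\le\epsilon/2$. Lemma 5.2 gives $S_{P_n}(F_n,\epsilon)\le Ct(n+1)$.
- C3 ⇒ C1 follows from Lemma 5.1 with $\epsilon/3$ in place of $\epsilon$. □

In particular, C3 is sufficient for polynomial uniform convergence under pairwise independence. It is not necessary, so pairwise independence gives more than its variance bound.

**Theorem 5.3** *There is a family that is*

1. *polynomially uniformly convergent for pairwise independent samples;*
2. *not polynomially uniformly convergent for Chebyshev samples.*

**Proof.** For $n\ge3$ let $q=2^{\lfloor n/3\rfloor}$, and let $P_n$ be uniform on a copy of $\mathbb F_q^3$ in $X_n$. Let $F_n$ consist of the lines with a direction of the form $(1,u,u^2)$.

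1. The lines of $F_n$ through a point cover at most $q^2$ points. Two independent points therefore lie on a common line of $F_n$ with probability at most $1/q$. If $Z$ is the largest number of sample points on such a line, pairwise independence gives $E\,Z(Z-1)\le t^2/q$. Hence $E\pi\le1/t+q^{-1/2}+q^{-2}$. Using this bound for $t\le q^4$, and (1) for $t>q^4$, we obtain $E\pi\le3t^{-1/8}$ for all $t$.

2. Choose $x\in\mathbb F_q^3$ and $u\in\mathbb F_q$ uniformly, and take as sample the $q$ points $x+a(1,u,u^2)$, $a\in\mathbb F_q$. Each point is uniform. By Parseval's identity,
$$\mathrm{Var}\,\nu(h)=\sum_{\xi\ne0}|\hat h(\xi)|^2\,\Pr_u\{\xi_0+\xi_1u+\xi_2u^2=0\}\le\frac2q\,\mathrm{Var}_{P_n}(h).$$
This is a Chebyshev sample of size exponential in $n$. It lies on one line of $F_n$, so $\pi\ge1-q^{-2}$. □

## 6 Conclusions and open problems

In the distribution–free framework the VC dimension $d$ measures the independence that uniform convergence requires, as well as the sample size. Independence of order $d+1$ is necessary and sufficient for a rate that holds over all classes of dimension $d$. A constant factor more is necessary and sufficient for a polynomial rate. Order $O(d+\log(1/\delta))$ gives the optimal sample size.

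We have not determined the exponent of $R(d,k,t)$ for $d+1<k<2d$. It lies between $(k-d)/k$ and $(k-d)/(d+1)$. Theorem 5.1 shows that a substantial improvement of the upper bound on $R$ would have to use more than hypothesis (3). We also leave open for which $k$ near $2d$ a logarithmic factor is needed.

In the distribution–dependent framework we have characterized the families for which a variance bound implies polynomial uniform convergence. By Theorem 5.3, more families converge under exact pairwise independence. Finding a structural characterization of those is an open problem.
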